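# Minimax Copula Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula multi-label learning joins binary labels to continuous features through a parametric copula with unknown margins. Its standard estimator fits the margins from the features alone and then plugs them in. We show that this can lose a power of the sample size $n$, and we construct an estimator in which the labels help to choose the margins. The estimator satisfies a finite-sample oracle inequality for general copula families, even under misspecification. For the normal and Student's t copulas, we determine the minimax mean squared error up to constants at every level of label noise. The rate is $n^{-2/3}$ when the noise is unrestricted, whereas normal-copula plug-in estimators cannot beat $n^{-1/2}$. At a fixed noise level it is $(\log\log n)/n$ for the normal copula and $(\log n)/n$ for the t copula. We also prove that learning $q$ labels together can improve on binary relevance by a factor $q^{1/3}$.

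## 1 Introduction

A multi-label learner observes features $x\in\mathbb R^p$ and predicts labels $z\in\{0,1\}^q$. Binary relevance (BR) fits each label separately. Liu [1] proposed instead to describe features and labels by one parametric copula with nonparametric margins, and to estimate the conditional label means by substitution.

The theory in [1] culminates in a finite-sample guarantee, its Theorem 7: the mean squared error (MSE) is at most $7\Upsilon_{\max}/(6n)$, where $\Upsilon_{\max}$ bounds the density of a smoothed label. The argument treats terms that share estimated margins and parameters as independent, and the bound fails as stated (Proposition 1). This leaves open how large the MSE is and which estimator minimizes it. We approach both questions through the following observation.

**The Rank Observation.** Ranks determine a continuous margin up to an error of order $n^{-1/2}$ whose distribution is known. About $K$ bits describe this error to accuracy $(nK)^{-1/2}$, and the labels can choose among all such descriptions at cost $K/n$. If the labels have squared sensitivity $S$ to the margin, the total is $S/(nK)+K/n$. The plug-in cost $S/n$ thus becomes $\min(S,\sqrt S)/n$.

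**Contributions.** First, we make this observation rigorous with an oracle inequality for the joint conditional law of the labels (Theorem 2). It needs no bounded copula density, identifiability or asymptotic expansion. Second, we give upper and lower MSE bounds of the same form (Corollary 1 and Theorem 3), including sufficient conditions for the rate $1/n$. Third, our main result gives the exact minimax rates, logarithms included, for the two copula families used in [1] (Theorem 4). Finally, we prove polynomial gains over the estimator of [1] and over BR (Theorem 5).

After the related work, §2 fixes notation and §3 defines the model and the estimator. §4 states the main results, §5 compares them with the baselines, and §6 concludes.

**Related Work.** The estimator of [1] adapts the copula regression of Noh, El Ghouch and Bouezmarni [2]. Later work treats general estimating equations [3], binary responses [4] and misspecification [5, 6]. This theory is asymptotic, for a fixed copula. The closest finite-sample result we know is that of Cai and Zhang [7]. They bound the error of a plug-in predictor for a continuous response under a well-conditioned normal copula, at points away from the tails. Fan et al. [8] estimate latent correlations from mixed data, and Zhao and Wegkamp [9] study a different, class-conditional copula model. Chen, Fan and Tsyrennikov [10] showed that joint estimation can reduce the asymptotic variance of the margins. Here it changes the rate.

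Our selection rule is a $\rho$-estimator of Baraud and Birgé [11], with code lengths as penalties in the manner of Barron and Cover [12]. Treating latent values as random given their ranks follows Hoff [13]. The trade between bits and accuracy parallels the rate-distortion function of Brownian motion [14]. The factor $\log\log n$ comes from the same tail integral as in the Wasserstein convergence of normal samples [15].

## 2 Preliminaries

Logarithms are natural, $\operatorname{logit}u=\log(u/(1-u))$, and $n\ge4$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants $c,C>0$ are absolute unless stated otherwise.

**Definition 1** (Hellinger distance). For probability laws, $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. For conditional laws of $z$ given $x$, $\mathcal H^2(f,g)=E_x\,h^2(f(\cdot|x),g(\cdot|x))$.

Total variation is at most $\sqrt2\,h$, and $h^2$ is subadditive over products.

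**Definition 2** (Blocks). For $k\ge1$, let $B_k=\{u:2^{-k-1}<\min(u,1-u)\le2^{-k}\}$. This set has length $2^{-k}$.

**Definition 3** (Budget). A budget is a real sequence $(K_k)_{k\ge1}$ such that, for some $L\ge0$, $1\le K_k\le n2^{-k}$ for $k\le L$ and $K_k=0$ for $k>L$.

**Theorem 1** (Sklar [16]). *Every joint distribution function with margins $F_1,\dots,F_m$ equals $C(F_1,\dots,F_m)$ for some copula $C$.*

**Lemma 1** (Assouad; see [17]). *Let $P_\varepsilon$, $\varepsilon\in\{0,1\}^m$, satisfy $h^2(P_\varepsilon,P_{\varepsilon'})\le1/(8n)$ whenever $\varepsilon,\varepsilon'$ differ in one coordinate. Let nonnegative losses satisfy $L_l(\cdot,0)+L_l(\cdot,1)\ge a_l$. Then every estimator $\widehat\Xi$ based on $n$ independent observations satisfies*
$$2^{-m}\sum_\varepsilon E_\varepsilon\sum_lL_l(\widehat\Xi,\varepsilon_l)\ge\tfrac14\sum_la_l .$$

This follows by pairing neighbors, whose $n$-fold products are within total variation $1/2$.

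## 3 Copula Multi-label Learning with Coded Margins

We observe $n$ independent copies of $(x,z)$. The features have unknown continuous margins $F_1,\dots,F_p$. Put $u_a=F_a(x_a)$ and $t_a=\operatorname{logit}u_a$. The first $N=\lfloor n/2\rfloor$ observations generate candidates, and the others select one.

### 3.1 Coding Trick: Constructing Candidate Margins

Let $N_k=N2^{-k}$. A *profile* $\kappa=(\kappa_1,\dots,\kappa_L)$ is a possibly empty list of integers with $1\le\kappa_k\le N_k$. It determines spacings and steps
$$w_k=\lceil N_k/(2\kappa_k)\rceil,\qquad \delta_k=(N_k\kappa_k)^{-1/2}.$$
A rank $r\in\{0,\dots,N\}$ is *coded* if $r/N\in B_k$ for some $k\le L$. Its *anchor* is then $\langle r\rangle=w_k\lfloor r/w_k\rfloor$. A *codeword* $c$ assigns an integer $c(k,i)$ to each anchor $i$ of each block $k\le L$. We decode it by
$$g_c(r)=\begin{cases}\delta_k\,c(k,\langle r\rangle)+\sum_{l=\langle r\rangle}^{r}1/l&\text{if $r$ is coded in block $k$},\\ \log\frac{r+1}{N+1}&\text{otherwise.}\end{cases}$$

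Let $U_{(1)}<\dots<U_{(N)}$ be uniform order statistics, and let $P_\kappa$ be the known distribution of the codeword
$$c^*(k,i)=\lfloor\delta_k^{-1}\log U_{(i)}\rfloor.\tag{1}$$
A *margin code* is a triple $\gamma=(\kappa,c,c')$ with $P_\kappa(c)P_\kappa(c')>0$. Its length is
$$\ell(\gamma)=1+2\sum_k\kappa_k-\log P_\kappa(c)-\log P_\kappa(c').$$
At most $2^m$ profiles have sum $m$, so $\sum_\gamma e^{-\ell(\gamma)}\le1$. For feature $a$, the code defines a candidate margin by
$$\operatorname{logit}F_{a,\gamma}(x_a)=g_c(R)-g_{c'}(N-R),\qquad R=\#\{i\le N:x_a^{(i)}\le x_a\}.\tag{2}$$
Candidates need not be monotone.

### 3.2 Copula Modeling

Let $(u_1,\dots,u_p,v_1,\dots,v_q)$ follow a copula from a parametric family, and let $z_j=1\{v_j>1-\pi_j\}$. By Theorem 1, the threshold form itself is no restriction. It includes the model of [1], where $v_j$ is the probability transform of a smoothed label $y_j$.

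Write $m_\theta(z|u)$, $\theta\in\Theta\subset\mathbb R^d$, for the resulting conditional laws, with the frequencies $\pi_j$ included in $\theta$. The target is $\Xi_j(x)=P(z_j=1|x)$. It equals $E(y_j|x)$ when $y_j$ is $z_j$ plus independent centered noise. We average the error over the sample and a fresh feature vector:
$$\mathrm{MSE}_j=E\big(\widehat\Xi_j(x)-\Xi_j(x)\big)^2.$$

**Assumption A** (at $\theta$). *There are finite measurable functions $G_0,\dots,G_p$ such that, for almost every $u$ under the feature distribution, all $\theta'\in\Theta$ and all $u'\in(0,1)^p$,*
$$h^2\big(m_\theta(\cdot|u),m_{\theta'}(\cdot|u')\big)\le G_0(u)^2\|\theta-\theta'\|_\infty^2+\sum_{a=1}^pG_a(u)^2(t_a-t_a')^2 .$$

Since $h\le1$, this holds whenever $\sqrt m$ is differentiable at $(\theta,u)$ for almost every $u$. It allows labels that are deterministic functions of the features.

### 3.3 Estimators

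Let $\widetilde\theta$ be any pilot estimate computed from the first $N$ observations. A constant is allowed. Its quality enters only through
$$\Pi=E\log\big(1+\sqrt n\,\|\widetilde\theta-\theta\|_\infty\big).$$
For each $i\ge0$, partition $\mathbb R^d$ into cubes of side $2^{-i}n^{-1/2}$, indexed by $b\in\mathbb Z^d$. Fix a point of $\Theta$ in every cube that meets $\Theta$. Give this point the length
$$i+1+\sum_{l=1}^d\big(2+2\log(1+|b_l-\widetilde b_l|)\big),$$
where $\widetilde b$ indexes the cube containing $\widetilde\theta$.

A *candidate* combines such a point $\theta'$ with $p$ margin codes:
$$g(z|x)=m_{\theta'}\big(z\,|\,F_{1,\gamma_1}(x_1),\dots,F_{p,\gamma_p}(x_p)\big).$$
Its length $\ell(g)$ is the sum of the $p+1$ lengths, so $\sum_ge^{-\ell(g)}\le1$. With $0/0=0$, define
$$T(g,g')=\frac1{16}\sum_{i>N}\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g}\big(z^{(i)}|x^{(i)}\big)+\ell(g)-\ell(g').$$
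The estimator $\widehat f$ is the first candidate, in a fixed enumeration, that minimizes $\sup_{g'}T(g,g')$ to within 1. Finally, $\widehat\Xi_j(x)=\sum_zz_j\widehat f(z|x)$. The same construction can be run on any subset of the labels.

## 4 Main Results

All proofs are in the Supplementary Material.

### 4.1 Oracle Inequality and Consistency

Two lemmas control coding and selection.

**Lemma 2.** *Fix a feature $a$ and a budget $(K_k)$. There is a margin code $\gamma$, depending only on $u_a^{(1)},\dots,u_a^{(N)}$, with $E\ell(\gamma)\lesssim1+\sum_kK_k$ and*
$$E\big[(\operatorname{logit}F_{a,\gamma}(x_a)-t_a)^2\,\big|\,x\big]\lesssim\frac{2^k}{n(1+K_k)}$$
*almost surely on $\{u_a\in B_k\}$, for every $k$ with $N_k\ge2$.*

**Lemma 3** (after [11]). *Let $f$ be the true conditional law of $z$ given $x$. Conditionally on the first $N$ observations,*
$$E\,\mathcal H^2(f,\widehat f)\lesssim\inf_g\big\{\mathcal H^2(f,g)+(1+\ell(g))/n\big\}.$$

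Together they give the following theorem, in which the model need not be correct.

**Theorem 2.** *Let $(x,z)$ have any distribution with continuous feature margins. For every $\theta$ satisfying Assumption A, every $M\ge1$ and all budgets $(K_{a,k})_k$, $a=1,\dots,p$,*
$$\begin{aligned}E\,\mathcal H^2(f,\widehat f)\lesssim{}&\mathcal H^2\big(f,m_\theta(\cdot|F(\cdot))\big)+E\Big[1\wedge\frac{G_0^2}{nM}\Big]+\frac{p+d(\Pi+\log2M)}n\\&+\sum_{a=1}^p\sum_{k\ge1}\left\{\frac{K_{a,k}}n+2^{-k}E\Big[1\wedge\frac{2^kG_a^2}{n(1+K_{a,k})}\,\Big|\,u_a\in B_k\Big]\right\}.\end{aligned}\tag{3}$$
*Moreover, $\mathrm{MSE}_j\le2E\,\mathcal H^2(f,\widehat f)$ for every $j$.*

The estimator does not depend on $M$, the budgets or the $G_a$. If the model is correct, a constant pilot, zero budgets and dominated convergence give $\mathrm{MSE}_j\to0$ under Assumption A alone.

### 4.2 Bounds on the Mean Squared Error

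We first record why Theorem 7 of [1] needs replacing. In the following example it would give $n\,\mathrm{MSE}_1\le7/12$.

**Proposition 1.** *For every $p\ge2$ there is a model satisfying the assumptions of [1], with $\Upsilon_{\max}=1/2$, in which the estimator of [1] has $\liminf_n n\,\mathrm{MSE}_1\ge(p+1)/3$.*

Optimizing the budgets in (3) gives a valid bound.

**Corollary 1.** *Suppose the model and Assumption A hold at $\theta$. Let $E[G_a^2\,|\,u_a\in B_k]\le S_k$ for all $a\ge1$, with $(S_k)$ nonincreasing. Then*
$$\max_j\mathrm{MSE}_j\lesssim\frac{d\big(\Pi+\log(2+EG_0^2)\big)}n+\frac pn\Big(1+\sum_{k\le\log_2n}\min(S_k,\sqrt{S_k})\Big).$$

**Remark.** The MSE is $O(1/n)$ if $\Pi$ stays bounded, $EG_0^2<\infty$ and $\sum_kS_k<\infty$. The last two conditions hold when $\sqrt m$ is Lipschitz in $(\theta,u)$. Indeed, $|u_a-u_a'|\lesssim|t_a-t_a'|/(1+|t_a|)$, which gives $S_k=O(k^{-2})$.

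The sum in Corollary 1 cannot be improved in general, even for a known copula. Fix the copula and the label frequencies. Given $t_1=t$, let $Q_t$ be the law of $(u_2,\dots,u_p,z)$ and $Q_t^x$ the law of $(u_2,\dots,u_p)$. Put $\eta_t=P(z_j=1\,|\,t_1=t,u_2,\dots,u_p)$ and $J_k=\operatorname{logit}\big((2^{-k-1},2^{-k}]\big)$.

**Theorem 3.** *Let $D\ge1$, and let $S_1,\dots,S_L>0$ satisfy $K_k:=\max(1,\sqrt{S_k})\le n2^{-k}$. Suppose that for $k\le L$ and $t,t'\in J_k$ with $|t-t'|\le D^{-1}(n2^{-k}K_k)^{-1/2}$,*
$$h^2(Q_t,Q_{t'})\le D(1+S_k)(t-t')^2,\qquad\int(\eta_t-\eta_{t'})^2\,d(Q_t^x\wedge Q_{t'}^x)\ge\frac{S_k}D(t-t')^2.\tag{4}$$
*Then, for some $c_D>0$ depending only on $D$, every estimator satisfies*
$$\sup_{F_1,\dots,F_p}\mathrm{MSE}_j\ge\frac{c_D}n\sum_{k\le L}\min(S_k,\sqrt{S_k}).$$

### 4.3 Minimax Rates for the Normal and Student's t Copulas

Let $p\ge2$. Let $(\xi,Y)\in\mathbb R^{p+q}$ be centered normal, or Student's t with known $\nu\ge1$ degrees of freedom, with a scatter matrix of unit diagonal. Let $\Psi$ be its common marginal distribution function. Set $u_a=\Psi(\xi_a)$ and $z_j=1\{Y_j>\tau_j\}$.

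Write $\Sigma$ for the feature block of the matrix and $\rho_j$ for the block linking $\xi$ to $Y_j$. The *noise level* of label $j$ is
$$\sigma_j=(1-\rho_j^\top\Sigma^{-1}\rho_j)^{1/2}.$$
Fix $\mu\in(0,1/2]$. Within either family, let $\mathcal C(\sigma)$ contain all distributions with arbitrary continuous feature margins, $\lambda_{\min}(\Sigma)\ge\mu$, and $|\tau_j|\le1/\mu$ and $\sigma_j\ge\sigma$ for all $j$. In results about these families, constants depend only on $p$, $\mu$ and $\nu$.

**Theorem 4.** *Let $0\le\sigma\le1/2$, $s=\max(\sigma,n^{-2/3})$ and $\Lambda=\log(ens^{3/2})$. For every $q$ and $j$,*
$$\inf_{\widehat\Xi}\ \sup_{\mathcal C(\sigma)}\ \mathrm{MSE}_j\ \asymp\ \begin{cases}\dfrac{\log(1+\sqrt{s\Lambda})}{ns}&\text{for the normal copula},\\[3mm]\dfrac{\Lambda}{n\sqrt s}&\text{for the t copula.}\end{cases}\tag{5}$$
*The estimator of §3.3, run on label $j$ with a suitable pilot, attains this rate without knowing $\sigma$. The lower bound holds even if the copula and the label frequencies are known.*

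**Remark.** For $\sigma\le n^{-2/3}$, both rates are of order $n^{-2/3}$. For fixed $\sigma>0$, they are $(\log\log n)/n$ and $(\log n)/n$. Hence no estimator attains $O(1/n)$ uniformly on either family.

## 5 Comparison with Baselines

### 5.1 Model and Baselines

Let $\mathcal I$ consist of the normal-copula distributions in $\mathcal C(0)$ for which $Y_1,\dots,Y_q$ are independent given $\xi$. We score all labels together by
$$\mathcal L=E\min\big(1,\|\widehat\Xi(x)-\Xi(x)\|_2^2\big).$$
For $q=1$ and predictions in $[0,1]$, this is the MSE. For noiseless labels and binary predictions, it is the probability that some label is wrong. We consider two classes of baselines.

- **BR estimators.** Each $\widehat\Xi_j$ uses only the training features and the $j$th training label.
- **Plug-in estimators.** Here $\widehat\Xi_j(x)=g_j(b_j^\top\phi(x))$, where $\phi:\mathbb R^p\to\mathbb R^p$ is fitted from the training features alone. The vector $b_j$ and the monotone function $g_j$ may depend on all the data.

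The normal-copula estimator of [1] is a plug-in estimator with $\phi_a=\Phi^{-1}\circ\widehat F_a$, however its correlation matrix is fitted. It averages the $y_j^{(i)}$ with weights proportional to $\alpha_i\exp(\zeta_i\,b_j^\top\phi(x))$. Here $\alpha_i>0$ does not depend on $x$, and the normal score $\zeta_i$ is nondecreasing in $y_j^{(i)}$. The derivative of this average in $b_j^\top\phi(x)$ is therefore a nonnegative covariance.

### 5.2 Results

**Theorem 5.** *For $1\le q\le n$,*
$$(q/n)^{2/3}\ \lesssim\ \inf_{\widehat\Xi}\sup_{\mathcal I}\mathcal L\ \lesssim\ (q/n)^{2/3}+\frac{q\log n}n,$$
*and the estimator of §3.3 attains the upper bound. The infimum over BR estimators is of order $\min(1,qn^{-2/3})$. The infimum over plug-in estimators is at least $c\min(1,qn^{-1/2})$.*

Table 1: Best worst-case loss $\mathcal L$ on $\mathcal I$ when $q\le n/\log^3n$.

| Plug-in, including [1] | BR | Coded margins (minimax) |
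|---|---|---|
| $\gtrsim\min(1,qn^{-1/2})$ | $\asymp\min(1,qn^{-2/3})$ | $\asymp q^{2/3}n^{-2/3}$ |

The gain over BR occurs although the labels are conditionally independent. Every label carries information about the same margins.

## 6 Conclusion

Letting the labels choose the margins reduces the price of sensitivity $S$ from $S$ to $\min(S,\sqrt S)$. This yields an oracle inequality for general copulas and exact minimax rates for the normal and t families. Our guarantees concern the MSE averaged over the features. The estimator searches a countable set, and we do not claim that it is computationally efficient. An efficient version and the sharp dependence on $p$ remain open.

# Supplementary Material

## A Proof of Lemma 2

Put $K_0=0$. Define the profile by $\kappa_k=\lfloor\min(N_k,K_{k-1}+K_k+K_{k+1})\rfloor$ on the initial segment of $k$ where this is positive. Then $\sum\kappa_k\le3\sum K_k$. Let $c$ be the codeword (1) of the sample $U_i=u_a^{(i)}$, and let $c'$ be that of the sample $1-U_i$.

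Rényi's representation [18] states that, jointly in $i$, $-\log U_{(i)}$ is distributed as $\sum_{l=i}^N\mathcal E_l/l$ with independent standard exponentials $\mathcal E_l$. A coded rank $r$ in block $k$ satisfies $r>N_k/2$, and hence $r\ge w_k$. Therefore
$$\langle r\rangle\ge r/2>N_k/4,\qquad w_k\le N_k/\kappa_k,\qquad w_k/\langle r\rangle^2\le16\delta_k^2.\tag{6}$$

*Length.* The anchors of block $k$ form at most two arithmetic progressions of step $w_k$, with $O(\kappa_k)$ terms. By (6) and Rényi's representation, the first entry of $c$ along a progression has variance $O(\kappa_k)$, and each successive difference has variance $O(1)$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$ [19]. Subadditivity of entropy gives $E[-\log P_\kappa(c)]\lesssim\sum\kappa_k$, and likewise for $c'$.

*Accuracy.* Fix $u=u_a\in B_k$ with $N_k\ge2$. Almost surely $R=\#\{i:U_i\le u\}$, which is binomial. By (2) and symmetry, it suffices to bound $E(g_c(R)-\log u)^2$.

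Given $R=r$, the $r$ points below $u$ are uniform on $(0,u)$. Thus $\log u-\log U_{(i)}$ is distributed as $\sum_{l=i}^r\mathcal E_l/l$. If $r$ is coded in block $k'$, the decoder adds the mean of this sum for $i=\langle r\rangle$. By (6),
$$E[(g_c(R)-\log u)^2\,|\,R=r]\le2\delta_{k'}^2+32\delta_{k'}^2\le34.\tag{7}$$

For uncoded ranks the error is $\log Z$, where $Z=(R+1)/((N+1)u)$. Note that $Nu\ge1$. On $\{Z\ge1/4\}$ we have $|\log Z|\le4|Z-1|$, and $E(Z-1)^4\lesssim(Nu)^{-2}$. The event $\{Z<1/4\}$ has probability at most $e^{-Nu/8}$, and on it $|\log Z|\le\log(2Nu)$. Hence
$$E\log^4Z\lesssim N_k^{-2}.\tag{8}$$

Let $\Omega=\{|R-Nu|<N\min(u,1-u)/2\}$. Chernoff's bound gives $P(\Omega^c)\le2e^{-cN_k}$. By (7), (8) and Cauchy–Schwarz, $\Omega^c$ contributes $O(N_k^{-2})$. This suffices because $K_k\le3N_k$.

On $\Omega$, $R/N$ lies in a block $k'$ with $|k'-k|\le1$. If $K_k\ge1$, that block is coded with $\kappa_{k'}\gtrsim K_k$, and (7) gives $O(1/(N_kK_k))$. If $K_k=0$, then (7) for coded ranks and (8) for uncoded ranks give $O(1/N_k)$. □

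## B Proof of Lemma 3

Work in $L^2$ of the feature law times counting measure. For candidates $g,g'$, put $D_g=\|\sqrt f-\sqrt g\|^2=2\mathcal H^2(f,g)$ and
$$\psi=\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g},\qquad w=\frac{\sqrt g+\sqrt{g'}}2,\qquad\Delta=\sqrt f-w.$$
Then $\int\psi w^2=0$ and $2\int\psi w\Delta=(D_g-D_{g'})/2$. Also $|\psi|\le1$ and
$$\|\Delta\|^2\le\tfrac14\big(\sqrt{D_g}+\sqrt{D_{g'}}\big)^2\le\tfrac34D_g+\tfrac38D_{g'}.$$
Expanding $f=(w+\Delta)^2$ and using the parallelogram law, we obtain
$$E\psi\le\tfrac54D_g-\tfrac18D_{g'},\qquad E\psi^2\le\tfrac12\|\sqrt{g'}-\sqrt g\|^2+2\|\Delta\|^2=D_g+D_{g'}.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $Ee^{\psi/16}\le\exp(D_g-D_{g'}/256)$.

Fix $g$, put $N'=n-N$, and let $Z=\sum_{g'}\exp\big(T(g,g')+N'D_{g'}/256\big)$. Then $EZ\le\exp(\ell(g)+N'D_g)$. Antisymmetry of $T$ and the definition of $\widehat f$ give
$$N'D_{\widehat f}/256\le\log Z+T(\widehat f,g)\le\log Z+\sup_{g'}T(g,g')+1\le2\log Z+1.$$
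Take expectations and apply Jensen's inequality. □

## C Proofs of Theorem 2 and Corollary 1

Choose the least $i$ with $4^i\ge M$. Let $\theta'$ be the point representing the level-$i$ cube of $\theta$. Then $\|\theta'-\theta\|_\infty^2\le1/(nM)$. Since $|b_l-\widetilde b_l|\le1+2^i\sqrt n\|\widetilde\theta-\theta\|_\infty$, its expected length is $O(d(\Pi+\log2M))$.

Let $g$ combine $\theta'$ with the $p$ codes from Lemma 2. It depends only on the first $N$ observations, so it can be used in Lemma 3. By Assumption A and $h\le1$,
$$h^2\big(m_\theta(\cdot|u),g(\cdot|x)\big)\le1\wedge\frac{G_0^2}{nM}+\sum_a1\wedge\big\{G_a^2(\operatorname{logit}F_{a,\gamma_a}(x_a)-t_a)^2\big\}.$$
Condition on $x$, and apply Lemma 2 with the concavity of $y\mapsto1\wedge y$. For each feature, the blocks with $N_k<2$ have total probability $O(1/n)$. The triangle inequality for $\mathcal H$ now yields (3). The MSE bound follows from the total variation bound in §2.

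For Corollary 1, take $M=1+EG_0^2$. Set $K_{a,k}=\min(\sqrt{S_k},n2^{-k})$ if $S_k\ge1$ and $k\le\log_2n$, and $K_{a,k}=0$ otherwise. These are budgets because $(S_k)$ is nonincreasing. The $(a,k)$ term of (3) is at most
$$\frac{K_{a,k}}n+\min\Big(2^{-k},\frac{S_k}{n(1+K_{a,k})}\Big).$$
For $k\le\log_2n$, this is at most $2\min(S_k,\sqrt{S_k})/n$. The remaining $k$ contribute at most $2/n$. □

## D Proof of Proposition 1

Take $q=1$ and the copula densities
$$c(v,u;\theta)=1+(2v-1)\sum_a\theta_a(2u_a-1),\qquad\|\theta\|_1<1.$$
Let the true parameter be $0$, the features uniform and the label a fair coin. The smoothed label $y=2v-\frac12$ has density $1/2$. Assumption C of [1] holds because $c$ is a polynomial. A bandwidth $o(n^{-1/2})$ gives Assumption A of [1], and the fitted transforms $\widehat v,\widehat u_a$ have uniform error $O_p(n^{-1/2})$.

Use $\widehat\theta_a=\frac9n\sum_i(2\widehat v^{(i)}-1)(2\widehat u_a^{(i)}-1)$, replaced by $0$ on the vanishing event that it leaves the parameter set. Removing the hats changes it by $O_p(1/n)$. This is immediate for the product of the two errors. For each cross term, condition on one of the two independent samples and compute the variance. Thus Assumption B of [1] holds, and $\sqrt n\,\widehat\theta\to N(0,9I)$.

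Since $E[y(2v-1)]=1/3$, the estimator of [1] satisfies
$$\frac{\sum_iy^{(i)}c(\widehat v^{(i)},\widehat F(x);\widehat\theta)}{\sum_ic(\widehat v^{(i)},\widehat F(x);\widehat\theta)}=\bar y+\frac13\sum_a\widehat\theta_a(2x_a-1)+o_p(n^{-1/2}).$$
The terms on the right are asymptotically uncorrelated. So $\sqrt n$ times the error tends to a centered normal law with variance $\frac13+\sum_a(2x_a-1)^2$. Apply Fatou's lemma and integrate over $x$. □

## E Proof of Theorem 3

Each $J_k$ has length between $\log2$ and $\log3$, and the logistic density is of order $2^{-k}$ on it. Split $J_k$ into $\lceil K_k\rceil$ equal intervals. On each such interval $I_l$, place a symmetric tent function $b_l$ of height $\delta=c_0(n2^{-k}K_k)^{-1/2}$, where $c_0\le1/D$.

Since $K_k\le n2^{-k}$, the slopes are $O(\delta K_k)=O(c_0)$. We take $c_0$ small enough that they are at most $1/2$. Let $F_2,\dots,F_p$ be uniform, and define
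$$\operatorname{logit}F_1^\varepsilon(y)=y+\sum_l\varepsilon_lb_l(y).$$
The right side is increasing and maps each $I_l$ onto itself.

Flipping $\varepsilon_l$ changes the distribution only on $\{x_1\in I_l\}$. There it multiplies the density of $x_1$ by $1+O(\delta K_k)$ and exchanges $Q_y$ with $Q_{y+b_l(y)}$. By the triangle inequality and (4),
$$h^2(P_\varepsilon,P_{\varepsilon'})\lesssim\frac{2^{-k}}{K_k}\big(\delta^2K_k^2+D(1+S_k)\delta^2\big)\lesssim\frac{Dc_0^2}n.$$
This is at most $1/(8n)$ for small $c_0$.

The integrated squared error under $P_\varepsilon$ dominates $\sum_lL_l(\widehat\Xi,\varepsilon_l)$, where
$$L_l(\widehat\Xi,\epsilon)=c\,2^{-k}\int_{I_l}\int\big(\widehat\Xi_j(y,\cdot)-\eta_{y+\epsilon b_l(y)}\big)^2\,d\big(Q_y^x\wedge Q^x_{y+b_l(y)}\big)\,dy.$$
By (4),
$$L_l(\cdot,0)+L_l(\cdot,1)\gtrsim\frac{2^{-k}S_k\delta^2}{DK_k}=\frac{c_0^2S_k}{DnK_k^2}.$$
Block $k$ has at least $K_k$ intervals, and $S_k/K_k=\min(S_k,\sqrt{S_k})$. Lemma 1 completes the proof. □

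## F Proof of Theorem 4

Put $\beta=\Sigma^{-1}\rho_j$ and $\tau=\tau_j$. The conditional normal and t distributions give $\Xi_j=H(A/\sigma_j)$, with the notation below. Here $T_{\nu+p}$ is the t distribution function. If $\sigma_j=0$, then $\Xi_j=1\{A>0\}$.

| | $A$ | $H(y)$ | $\theta$ | $e_k$ |
|---|---|---|---|---|
| normal | $\beta^\top\xi-\tau$ | $\Phi(y)$ | $(\beta,\tau,\sigma_j)$ | $k^{-1/2}$ |
| t | $\dfrac{\beta^\top\xi-\tau}{\sqrt{\nu+\xi^\top\Sigma^{-1}\xi}}$ | $T_{\nu+p}(\sqrt{\nu+p}\,y)$ | $(\beta,\tau,\sigma_j,\Sigma^{-1})$ | $1$ |

Let $\Theta$ be the bounded set of values of $\theta$ over $\mathcal C(0)$. Put $S_k=e_k^2/s$ and $L_0=\lfloor\log_2(ns^{3/2})\rfloor$, so that $L_0+1\asymp\Lambda$. Let $\mathcal R$ be $n$ times the right side of (5). For every integer $L\asymp\Lambda$,
$$\sum_{k\le L}\min(S_k,\sqrt{S_k})\asymp\mathcal R\gtrsim s^{-1/2}.\tag{9}$$
For the t copula, each term equals $s^{-1/2}$. For the normal copula, the terms are $(sk)^{-1/2}$ up to $k=1/s$ and $(sk)^{-1}$ afterwards, and summing gives (9).

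### F.1 Sensitivities

The function $(1+y^2)H'(y)/\sqrt{H(y)}$ is bounded. In the t case this uses $\nu+p\ge2$. Hence $\alpha\mapsto\sqrt{H(\pm\tan\alpha)}$ is Lipschitz on $[-\pi/2,\pi/2]$. The angle between the vectors $(\sigma_j,A)$ and $(\sigma_j',A')$ is at most $\pi$ times their distance divided by the norm of the first. Therefore
$$h\big(m_\theta(\cdot|u),m_{\theta'}(\cdot|u')\big)\lesssim\frac{|A-A'|+|\sigma_j-\sigma_j'|}{\sqrt{A^2+\sigma_j^2}}.$$
The bound is trivial if the second vector vanishes.

Write $\xi_a=\psi(t_a)$, so that $\psi'(t_a)=u_a(1-u_a)/\Psi'(\xi_a)$.

In the normal case, Mills' ratio gives $\psi'(t)\asymp(1+|t|)^{-1/2}$. It follows that $|\psi(t')-\psi(t)|\lesssim|t'-t|/\sqrt{1+|t|}$ for all $t'$. For $|t'-t|\le(1+|t|)/2$ this is the mean value theorem. Otherwise use $|\psi(t')-\psi(t)|\lesssim\sqrt{|t'-t|}$.

In the t case, $\psi'\asymp1+|\psi|$ and $|\partial A/\partial\xi_a|\lesssim1/(1+\|\xi\|)$. So $A$ is uniformly Lipschitz in $t$. It is also uniformly Lipschitz in $\theta$.

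Thus Assumption A holds with
$$G_a^2\lesssim\frac{e_k^2}{A^2+\sigma_j^2}\ \text{ on }\{u_a\in B_k\},\qquad G_0^2\lesssim\frac{W}{A^2+\sigma_j^2},\tag{10}$$
where $W=1+\|\xi\|^2$ in the normal case and $W=1$ in the t case.

### F.2 Mass near the decision boundary

We claim that, if $\sigma_j\le1/2$,
$$P(|A|\le\epsilon\,|\,u_a\in B_k)\lesssim\epsilon\quad\text{for all }a,\ k\text{ and }\epsilon>0.\tag{11}$$
Transform $\xi$ linearly to a standard spherical vector $\zeta$ with $\zeta_1=\xi_a$ and $\beta^\top\xi=r_1\zeta_1+r_2\zeta_2$. Then $r_1^2+r_2^2=1-\sigma_j^2\ge3/4$.

For the t case we use the following fact. Let $V\in\mathbb R^m$, $m\ge1$, have density proportional to $(1+\|V\|^2)^{-\alpha/2}$ with $\alpha\ge m+1$. Then $\omega=(1,V)/\sqrt{1+\|V\|^2}$ has density proportional to $\omega_0^{\alpha-m-1}$ on the hemisphere. This density is bounded, so $P(|b^\top\omega|\le\epsilon)\lesssim\epsilon/\|b\|$ for every vector $b$.

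Unconditionally, $P(|A|\le\epsilon)\lesssim\epsilon$. In the normal case, $A$ has variance at least $3/4$. In the t case, apply the fact to $V=\zeta/\sqrt\nu$. This proves (11) for bounded $k$.

Next we show that
$$P(|A|\le\epsilon\,|\,\zeta_1=y)\lesssim\epsilon\big/\sqrt{b_y^2+r_2^2}.$$
In the normal case, take $b_y=r_1y-\tau$ and use $A\sim N(b_y,r_2^2)$. In the t case, take $b_y=(r_1y-\tau)/\sqrt{\nu+y^2}$ and apply the fact to $V=(\zeta_2,\dots,\zeta_p)/\sqrt{\nu+y^2}$, with $\alpha=\nu+p$. Either $r_2^2\ge3/8$, or $r_1^2\ge3/8$ and $|b_y|\ge c$ for all $|y|\ge C$. This proves (11) for the remaining $k$.

Integrating (11) gives $E[(A^2+b^2)^{-1}\,|\,u_a\in B_k]\lesssim1/b$ for every positive $b\ge\sigma_j$. The same bound is trivial if $\sigma_j>1/2$. Since $1\wedge(\delta^2/y)\le2\delta^2/(y+\delta^2)$, we obtain for all $\sigma_j$
$$E\Big[1\wedge\frac{\delta^2}{A^2+\sigma_j^2}\,\Big|\,u_a\in B_k\Big]\lesssim\min\Big(\delta,\frac{\delta^2}{\sigma_j}\Big),\qquad E[G_a^2\,|\,u_a\in B_k]\lesssim\frac{e_k^2}{\sigma_j}.\tag{12}$$
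In particular, $P(A^2+\sigma_j^2\le n^{-2})\lesssim1/n$. Splitting on this event gives
$$E[1\wedge G_0^2/n^3]\lesssim1/n.\tag{13}$$

### F.3 The pilot

For the t copula, take a fixed point of $\Theta$. For the normal copula, we first estimate $(\Sigma,\rho_j,\tau)$ with expected error $O(n^{-1/2})$.

- For $\Sigma$, apply $y\mapsto\sin(\pi y/2)$ to the sample Kendall correlations, which are bounded U-statistics (see [7]).
- For $\tau$, truncate $-\Phi^{-1}(\bar z_j)$ to $[-1/\mu,1/\mu]$.
- For $\rho_j$, use $E[z_j\xi_a]=\rho_{ja}\Phi'(\tau)$. Estimate the left side by its sample mean, with the $i$th smallest value of $\xi_a$ replaced by $N\int_{(i-1)/N}^{i/N}\Phi^{-1}$.

The last replacement changes the mean by at most $\int|\Phi_N-\Phi|$, where $\Phi_N$ is the empirical distribution function of $\xi_a$. Its expectation is at most $N^{-1/2}\int\sqrt{\Phi(1-\Phi)}\lesssim n^{-1/2}$.

Project these estimates onto the compact set of admissible triples, which at most doubles the error. On that set, $(\beta,\tau,\sigma_j^2)$ is a Lipschitz function of the triple. Also $|\widetilde\sigma_j-\sigma_j|\le|\widetilde\sigma_j^2-\sigma_j^2|/\sigma_j$. Jensen's inequality gives $\Pi\le\log(1+C/\sigma_j)$.

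In both families, $\Pi\lesssim\log n$ because $\Theta$ is bounded.

### F.4 Upper bound

Suppose first that $s\ge n^{-1/3}$. Then $\sigma_j\ge s$ and $\Lambda\asymp\log n$. By (10), $EG_0^2\lesssim s^{-2}$. By F.3 and (9), $\Pi+\log(2+EG_0^2)\lesssim\mathcal R$ in both families. Corollary 1, (12) and (9) give $\mathrm{MSE}_j\lesssim\mathcal R/n$.

Now suppose that $s<n^{-1/3}$, so that $\mathcal R\gtrsim n^{1/6}\gtrsim\log n$. Apply Theorem 2 with $M=n^2$. By (13), the first line of (3) is $O(\mathcal R/n)$. For every feature, use the budget
$$K_k=\begin{cases}\max(1,\sqrt{S_k})&k\le L_0,\\(n2^{-k})^{1/3}&L_0<k\le\log_2n.\end{cases}$$
It is admissible because $n2^{-k}\ge s^{-3/2}$ for $k\le L_0$.

If $L_0\ge1$, then $s=\sigma\le\sigma_j$. For $k\le L_0$, the bound $\delta^2/\sigma_j$ in (12) shows that the $k$th term of (3) is $O((K_k+S_k/K_k)/n)$. Here $S_k\gtrsim n^{1/3}/\log n\gtrsim1$, so by (9) these terms sum to $O(\mathcal R/n)$.

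For $L_0<k\le\log_2n$, the bound $\delta$ in (12) shows that the $k$th term is at most a constant times
$$K_k/n+2^{-k}(n2^{-k}K_k)^{-1/2}=2K_k/n.$$
This geometric series sums to $O(s^{-1/2}/n)$. The remaining blocks contribute $O(1/n)$.

### F.5 Lower bound

Let $(\zeta_0,\dots,\zeta_p)$ be standard spherical normal or t. Set $\tau=0$ and
$$\xi_2=\tfrac12\big(\zeta_1+\sqrt3\,\zeta_2\big),\qquad\xi_a=\zeta_a\ (a\ne2),\qquad Y_j=\sqrt{1-s^2}\,\zeta_2+s\zeta_0.$$
Then $\lambda_{\min}(\Sigma)=1/2$ and $\sigma_j=s\le1/2$. Give all other labels zero correlations and zero thresholds. In both families they are then fair coins independent of $(x,z_j)$, and can be ignored.

We apply Theorem 3 with $L=L_0+1$. For $k\le L$,
$$n2^{-k}\ge s^{-3/2}/2\ge s^{-1/2}\ge K_k,\qquad e_k(n2^{-k}K_k)^{-1/2}\le\sqrt2\,s.\tag{14}$$

Let $\lambda(y)=1$ in the normal case and $\lambda(y)=\sqrt{\nu+y^2}$ in the t case. The vector $V=(\zeta_2,\dots,\zeta_p)/\lambda(\xi_1)$ is independent of $\xi_1$. Its density $\varrho$ is standard normal, or proportional to $(1+\|V\|^2)^{-(\nu+p)/2}$. Correspondingly, $A/\sqrt{1-s^2}$ equals $V_1$ or $V_1/\sqrt{1+\|V\|^2}$. With $\xi_2,\dots,\xi_p$ fixed and $\xi_1=\psi(t)$,
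$$\partial_tV=-\frac{\psi'}{\lambda}\Big(\frac{(1,0,\dots,0)}{\sqrt3}+\lambda'V\Big),\qquad\frac{\psi'}\lambda\asymp e_k\ \text{ on }J_k,\qquad|\lambda'|\le1.\tag{15}$$

*First condition of (4).* The conditional density of $(\xi_2,\dots,\xi_p)$ is proportional to $\lambda^{-(p-1)}\varrho(V)$. By (15), its score in $t$ is $O(\|V\|)$ in the normal case and $O(1)$ in the t case. Also $|\partial_tA|\lesssim e_k$. By F.1 and symmetry, $H'^2/(H(1-H))\lesssim(1+y^2)^{-2}$. Since $A$ is independent of $\xi_1$, (11) bounds the Fisher information of $Q_t$ by
$$C+\frac{Ce_k^2}{s^2}E(1+A^2/s^2)^{-2}\lesssim1+S_k.$$
Now $h^2(Q_t,Q_{t'})$ is at most $(t-t')^2/8$ times the largest Fisher information between $t$ and $t'$. This gives the first condition.

*Second condition of (4).* Consider the set of $(\xi_2,\dots,\xi_p)$ on which $|V_1|\le s/2$ and $\|V\|\le1$ at $t$. It has $Q_t^x$-probability at least $cs$. Take $D$ large. By (14) and (15), on this set $|V_1|\le s$ and $\|V\|\le2$ all the way from $t$ to $t'$.

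Along this path the conditional density changes by a bounded factor, $H'(A/s)\ge c$, and $-\partial_tA\ge ce_k$. The last inequality is immediate in the normal case. In the t case it follows from $|V_1|\le1/2$ and
$$-\partial_tA\ge\sqrt{1-s^2}\,\frac{\psi'}\lambda\,\frac{1/\sqrt3-|V_1|}{(1+\|V\|^2)^{3/2}}.$$
Hence $|\eta_t-\eta_{t'}|\gtrsim e_k|t-t'|/s$ on the set, and the integral in (4) is at least $cS_k(t-t')^2$.

Theorem 3 and (9) give the lower bound. □

## G Proof of Theorem 5

*Upper bounds.* Use the product of the $q$ single-label normal models of §F, with $d=q(p+2)$ and a constant pilot. By subadditivity of $h^2$, we may take each $G_a^2$ to be the sum of its $q$ single-label versions. Take $M=n^2$ and
$$K_k=\min\big(n2^{-k},\,q^{2/3}(n2^{-k})^{1/3}\big),\qquad k\le\log_2n.$$
By (13), the first line of (3) is $O(q\log n/n)$. By (12), the $k$th term of the second line is at most
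$$K_k/n+2^{-k}\min\big(1,Cq(n2^{-k}K_k)^{-1/2}\big)\lesssim K_k/n.$$
These terms sum to $O((q/n)^{2/3})$.

Both $f$ and $\widehat f$ are product laws. Their labelwise distances $h_j$ satisfy $1-h^2=\prod_j(1-h_j^2)$, so
$$h^2\ge\tfrac12\min\Big(1,\sum_jh_j^2\Big)\ge\tfrac14\min\big(1,\|\widehat\Xi-\Xi\|_2^2\big).$$
This proves the joint upper bound. The BR upper bound follows by summing Theorem 4, with $\sigma=0$, over the labels.

*A family for the lower bounds.* We may clip predictions to $[0,1]$, which preserves both baseline classes. Let $\xi\sim N(0,I_p)$ and $z_j=1\{\xi_2>\xi_1+j/q\}$. Split $[0,1]$ into $K$ equal intervals $I_l$, carrying symmetric tents $b_l$ of height $\delta\le\min(1/(4K),1/q)$. Define the features by
$$\xi_1=x_1+\sum_l\varepsilon_lb_l(x_1),\qquad\xi_a=x_a\quad(a\ge2).$$
These distributions lie in $\mathcal I$. Their feature densities are within constant factors of that of the standard normal law $P_0$.

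The regions
$$W_{lj}=\{x:x_1\in I_l,\ 0<x_2-x_1-j/q\le b_l(x_1)\}$$
are disjoint and have $P_0(W_{lj})\asymp\delta/K$. On $W_{lj}$ we have $\Xi_j=1-\varepsilon_l$. The loss integrated over $x$ is therefore at least
$$c\sum_{j,l}\int_{W_{lj}}(\widehat\Xi_j-1+\varepsilon_l)^2\,dP_0.\tag{16}$$

Flipping $\varepsilon_l$ multiplies the feature density by $1+O(K\delta)$ on $\{x_1\in I_l\}$, and changes label $j$ only on $W_{lj}$. For the features together with any $q'$ labels, neighboring laws thus satisfy
$$h^2\lesssim K\delta^2+q'\delta/K.$$
Suppose each $\widehat\Xi_j$ uses $q'$ labels and this distance is at most $1/(8n)$. Applying Lemma 1 to each $j$ in (16) and summing gives $\sup\mathcal L\gtrsim q\delta$.

*Arbitrary estimators.* Take $q'=q$, $K=\lceil n^{1/3}q^{2/3}\rceil$ and $\delta=cn^{-2/3}q^{-1/3}$. Since $q\le n$, all constraints hold for small $c$.

*BR estimators.* Take $q'=1$, $K=\lceil n^{1/3}\rceil$ and $\delta=c\min(n^{-2/3},1/q)$.

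*Plug-in estimators.* Take $K=p+2$ and $\delta=c\min(n^{-1/2},1/q)$. Each law of the training features is within total variation $O(K\delta\sqrt n)$ of $P_0^{\otimes n}$. For small $c$, the minimum of these $2^K$ laws therefore has mass at least $1/2$.

Fix the training features and any auxiliary randomness. This fixes $\phi$. Let $\widehat\Xi^\varepsilon$ be the output when the training labels are generated under $\varepsilon$. For a given $j$, draw independent points $X_l\sim P_0(\cdot\,|W_{lj})$, $l=1,\dots,K$.

By Radon's theorem, halfspaces cannot shatter the $p+2$ points $\phi(X_l)\in\mathbb R^p$. Hence some pair $(\varepsilon,l)$ has $1\{\widehat\Xi_j^\varepsilon(X_l)>1/2\}\ne1-\varepsilon_l$, and so
$$\sum_{\varepsilon,l}\big(\widehat\Xi_j^\varepsilon(X_l)-1+\varepsilon_l\big)^2\ge\tfrac14.$$
Average over the $X_l$, sum over $j$, and integrate against the minimum of the training laws. By (16), the $2^K$ risks sum to at least $cq\delta$. Since $K$ depends only on $p$, the largest risk is at least a constant times $\min(1,qn^{-1/2})$. □
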